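# Optimal-Size Recurrent Equivalents of Feedforward Neural Networks for Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many hidden units a single-layer recurrent network needs to reproduce a feedforward network on a set of sequences with $N$ items in total. For a linear network of rank $r$ and timespan $t$, Sperduti proved that $\min\{N,\,rt-r(r-1)/2\}$ linear units suffice. Classical realization theory lowers this to $t$, which is optimal for linear units. We show that hyperbolic tangent units do better. The worst-case number needed for arbitrarily small error is $\Theta(\min\{t,\sqrt N\})$, and the same order gives zero error if linear units are also allowed. More precisely, if $\nu$ is the positive root of $\nu/t+\nu^2/N=1$, the number is $(1+o(1))\nu$ whenever $r\to\infty$ and $r=o(\nu)$. For fixed $r$ we determine it within a factor $\sqrt{1+1/r}+o(1)$. For nonlinear feedforward networks with $H\le N$ hidden units, the worst-case number is $\Theta(H+\sqrt N)$.

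## 1 Introduction

A feedforward network sees an unrolled sequence all at once, whereas a recurrent neural network (RNN) must remember what it has read. [Sperduti, 2015] measured the cost of this memory by converting a feedforward network into a recurrent one that agrees with it on a given finite set of sequences. His Theorem 3.1 states that a linear function of rank $r$ and timespan $t$ is implemented, over sequences with $N$ items, by a linear dynamical system of dimension at most

$$\min\left\{N,\ \tfrac12\left[(1+2t)r-r^2\right]\right\}.\tag{1}$$

He then treats nonlinear networks, and passes to RNNs made only of sigmoidal units by allowing an arbitrarily small error.

These conversions were later used for pretraining [Bacciu *et al.*, 2018]. A conversion into deep ReLU RNNs, whose depth grows with the sequence length, is given in [Jiao *et al.*, 2024]. The strongest bounds we know in the setting of (1) come from systems theory. The observer form has dimension $t$ [Kailath, 1980], and the smallest linear systems that fit finite data are well understood [Tether, 1970; Antoulas *et al.*, 1990; Camlibel and Rapisarda, 2024]. In the worst case a linear system needs dimension $t$, so further progress has to use the nonlinearity of the RNN.

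An RNN with $n$ units has two kinds of memory: $n$ numbers in its state and about $n^2$ in its weights. Both were measured experimentally in [Collins *et al.*, 2017]. We show that the state can compute a fraction $n/t$ of the outputs while the weights *between the same units* store a further fraction $n^2/N$. We also show that, for large rank, no RNN can do asymptotically better. The resulting size is the root of

$$\frac nt+\frac{n^2}{N}=1 .$$

Several of our tools are known. Feedforward networks with two hidden layers store $N$ values in $O(\sqrt N)$ units [Huang, 2003; Yun *et al.*, 2019; Madden, 2024], and Lemma 3.1 adapts Huang's two-level lookup. Such results do not apply directly, because in an RNN the current item passes through only one hidden layer before the output is due. We gain time by splitting a filter into a head and a tail, as in [Gardner, 1995], and we process the tail in blocks, as in multirate filtering [Vaidyanathan, 1993]. Sigmoidal simulation of linear, threshold and product gates is used in [Koiran and Sontag, 1997], and dimension counting for definable networks in [Sontag, 1997].

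The main contribution is Theorem 3.1, which consists of the construction sharing units between the two memories and the matching lower bound. Theorem 3.2 gives the optimal order for nonlinear feedforward networks.

## 2 Background

We recall the linear theory and then fix the network models. Constants in $O(\cdot)$ are absolute, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

### 2.1 Linear Systems for Sequences

Let $\mathcal T$ be a finite set of sequences $\mathbf s=(\mathbf x_1,\mathbf x_2,\dots)$ of vectors in $\mathbb R^a$, whose lengths sum to at most $N$. A *prefix* is a nonempty initial segment $\mathbf s[1,\tau]$ of a sequence in $\mathcal T$. A linear feedforward network computes

$$\mathcal F_{\mathbf w}(\mathbf s[1,\tau])=\sum_{i\ge1}\mathbf w_i^{\mathsf T}\mathbf x_{\tau-i+1},$$

where $\mathbf x_\tau=\mathbf 0$ for $\tau\le0$. The *rank* of $\mathbf w$ is the dimension of the span of the $\mathbf w_i$. Its *timespan* is the largest $i$ with $\mathbf w_i\ne\mathbf 0$.

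A *chain* of length $L$ consists of linear units, initially zero, with

$$y^{(i)}_\tau=f_i(\tau)+y^{(i+1)}_{\tau-1}\quad(1\le i\le L),\qquad y^{(L+1)}\equiv0 .$$

A value entering unit $i$ reaches unit $1$ after $i-1$ steps. With $f_i(\tau)=\mathbf w_i^{\mathsf T}\mathbf x_\tau$, a chain of length $t$ therefore computes any $\mathcal F_{\mathbf w}$ of timespan $t$. This is the observer form.

For all $1\le r\le t\le N$, dimension $t$ is optimal among systems $\mathbf y_\tau=\mathbf A\mathbf x_\tau+\mathbf B\mathbf y_{\tau-1}$ with $\mathbf y_0=\mathbf 0$ and output $\mathbf c^{\mathsf T}\mathbf y_\tau$. Take $\mathbf w_t=\mathbf e_1$, $\mathbf w_i=\mathbf e_{i+1}$ for $i<r$, and all other $\mathbf w_i$ zero. The sequence $(\mathbf e_1,\mathbf 0,\dots,\mathbf 0)$ forces $\mathbf c^{\mathsf T}\mathbf B^i\mathbf A\mathbf e_1=[i=t-1]$ for $0\le i<t$. By the Cayley–Hamilton theorem, this is impossible in dimension less than $t$.

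### 2.2 Feedforward and Recurrent Neural Networks

Let $\sigma=\tanh$. A feedforward network with $H$ hidden units computes

$$\mathcal F=c_0+\sum_{h=1}^Hc_h\,\sigma(b_h+\mathcal F_{\mathbf w^h}).\tag{2}$$

An RNN with $n\ge1$ hidden units is given by

$$\mathbf y_\tau=\sigma(\mathbf A\mathbf x_\tau+\mathbf B\mathbf y_{\tau-1}+\mathbf b),\qquad\mathbf y_0=\mathbf 0,\qquad o_\tau=\mathbf c^{\mathsf T}\mathbf y_\tau+c_0 .$$

These are the models of [Sperduti, 2015], except that we omit a final $\sigma$ from both outputs. This is immaterial, since $\sigma$ is a homeomorphism onto $(-1,1)$.

**Definition 2.1.** *A function is* implementable over $\mathcal T$ with $n$ units *if, for every $\epsilon>0$, some RNN with $n$ hidden units has error at most $\epsilon$ on every prefix.*

Our lower bounds rest on the following fact. The real exponential field is o-minimal [Wilkie, 1996]. In an o-minimal structure, neither definable maps nor closures increase dimension [van den Dries, 1998, Chapter 4]. Hence:

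> **(D)** If a map $\mathbb R^P\to\mathbb R^Q$ is built by composing polynomials and $\sigma$, and the closure of its image has nonempty interior, then $P\ge Q$.

For the upper bounds we use *extended networks*. Their units start at $0$, and each has as activation the identity, $\sigma$, or $\operatorname{sgn}$, with $\operatorname{sgn}0=-1$. The network may also contain *cube sums* $\sum_{i\in C}y_i^3$, where $C$ is a set of linear units. A *signal* is a fixed linear combination of unit outputs and cube sums. The net input of a unit at time $\tau$ is an affine function of $\mathbf x_\tau$ and of the signals at time $\tau-1$. The output is a signal plus a constant. The *size* is the number of units plus the number of cube sums.

**Lemma 2.1.** *The function computed by an extended network of size $n$ is implementable over $\mathcal T$ with $n$ units.*

*Proof.* We use the following observation. Suppose an update map is continuous at the finitely many arguments it meets on $\mathcal T$, and other update maps converge to it uniformly near those arguments. Then their trajectories on $\mathcal T$ converge to its trajectory, by induction on time.

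Lower the biases of the sign units slightly, so that their outputs on $\mathcal T$ are unchanged and their net inputs are never zero. Let $z_i$ denote the net input of unit $i$. Replace each linear unit by $\beta\sigma(z_i/\beta)$. For each cube sum, add one linear unit with net input $\sum_{i\in C}z_i$. The cube sum can then be replaced by

$$3\beta^2\Big(\sum_{i\in C}z_i-\sum_{i\in C}\beta\sigma(z_i/\beta)\Big),$$

which is a linear combination of unit outputs. Since $\sigma(z)=z-z^3/3+O(z^5)$, both replacements converge locally uniformly as $\beta\to\infty$. Fix a large $\beta$.

Now replace the added linear units by $\gamma\sigma(z/\gamma)$ and the sign units by $\sigma(\gamma z)$, and take $\gamma$ large. Absorbing the outer factors into the outgoing weights gives an RNN with $n$ units. □

Let $f$ and $g$ be admissible net inputs. Each of the following can be made a signal in one time step and with size $O(1)$:

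- a copy of $f$, and in particular the constant $1$ at times $\tau\ge1$;
- the comparison $[f>0]$ and, for integer-valued $f$, the test $[f=i]$;
- the product $fg$, because $24fg=(f+g+1)^3-(f+g-1)^3-(f-g+1)^3+(f-g-1)^3$.

Moreover, one chain of length $L$ adds up any number of signals, each with a prescribed delay between $1$ and $L$.

## 3 Theoretical Results

For $1\le r\le t\le N$, let $\rho(N,r,t)$ be the least $n$ such that every $\mathcal F_{\mathbf w}$ of rank at most $r$ and timespan at most $t$ is implementable with $n$ units over every $\mathcal T$ with at most $N$ items. The input dimension $a$ is arbitrary. Let $\nu=\nu(N,t)$ be the positive root of

$$\nu/t+\nu^2/N=1 .$$

It satisfies $0.61\min\{t,\sqrt N\}\le\nu\le\min\{t,\sqrt N\}$.

We first study $\rho$ and then turn to nonlinear functions. Both parts use a subnetwork that recognizes prefixes.

**Lemma 3.1 (dictionary).** *Let $M$ distinct prefixes $p$ be assigned vectors $f(p)\in\mathbb R^v$. There is an extended network of size $O(\sqrt{Mv}+v)$ with $v$ signals that equal $f(p)$ three steps after the last item of $p$ is read.*

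*Proof.* One linear unit computes the *code* $\eta_\tau=\alpha_0\eta_{\tau-1}+\boldsymbol\alpha^{\mathsf T}\mathbf x_\tau+1$. Distinct prefixes give distinct polynomials in $(\alpha_0,\boldsymbol\alpha)$. We can therefore choose these weights so that all prefixes have distinct codes.

Sort the $M$ codes and cut them into groups of $g=\lceil\sqrt{M/v}\rceil$ consecutive codes, padding the last group with dummy entries. Place a separator between each two consecutive codes. The lookup has three stages, and values needed later are carried along by copies.

1. At time $\tau+1$, compare $\eta_\tau$ with the separators between groups. Differences of these comparisons give the indicators $\chi_G$ of the groups.
2. At time $\tau+2$, compare $\eta_\tau$ with $\sum_G\chi_G\theta_{G,i}$ for $i<g$, where $\theta_{G,i}$ is the $i$th separator inside $G$. Differences give the indicators $\chi'_i$ of the position within the group.
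3. At time $\tau+3$, use $gv$ products to form $\sum_i\chi'_i\sum_G\chi_Gf(p_{G,i})$, where $p_{G,i}$ is the $i$th prefix of $G$.

The size is $O(M/g+gv)=O(\sqrt{Mv}+v)$. □

### 3.1 Linear Functions

The dictionary already beats every linear system in the worst case when $t\gg\sqrt N$, and it does so without error.

**Proposition 3.1.** *Every $\mathcal F_{\mathbf w}$ of timespan $t$ is computed exactly over $\mathcal T$ by a recurrent layer of $O(\min\{t,\sqrt N\})$ linear and hyperbolic tangent units.*

*Proof.* A chain gives the bound $t$. For the other bound, let a chain of length $3$ compute the terms $i\le3$ of $\mathcal F_{\mathbf w}$. Store

$$f(\mathbf s[1,\tau])=\sum_{i>3}\mathbf w_i^{\mathsf T}\mathbf x_{\tau+4-i}$$

in a dictionary over all $M\le N$ prefixes. This is the rest of the output due at time $\tau+3$.

In the dictionary, adjust the biases as in Lemma 2.1. Replace $\operatorname{sgn}z$ by $\sigma(\beta z)$ and each cube $z^3$ by $3\beta^2(z-\beta\sigma(z/\beta))$. The value returned at time $\tau+3$ still depends on the input only through $\eta_\tau$.

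Let $\Phi_\beta:\mathbb R^M\to\mathbb R^M$ send the stored values to the returned values. It is continuous and tends to the identity uniformly on compact sets. For large $\beta$, the map $\phi\mapsto f+\phi-\Phi_\beta(\phi)$ thus sends the closed unit ball around $f$ into itself. Brouwer's theorem gives $\phi$ with $\Phi_\beta(\phi)=f$, and we store this $\phi$.

The values returned at times $1,2,3$ do not depend on the input. We cancel them with the signals $[\tau=i]$, which are differences of delayed copies of the constant signal. □

Finding the leading constant requires a construction in which almost all units serve both as state and as storage. It needs two further devices.

Fix a power of two $k\ge32$. Call a prefix a *key* if its length is a multiple of $k$, so that there are $M\le N/k$ keys. For $j\ge1$ and $0\le d<k$, we say that time $jk+d$ has *phase* $d$ and key $\mathbf s[1,jk]$. Times before $k$ have no phase. The linear units

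$$\chi_1(\tau)=1-\sum_{i<k}\chi_i(\tau-1),\qquad\chi_i(\tau)=\chi_{i-1}(\tau-1)\quad(2\le i<2k)$$

form a clock in which $\chi_{k+d}$ is the indicator of phase $d$. To *gate* a signal at phase $d$ is to multiply it by this indicator. The result holds the gated value one step later and is zero at all other times.

**Lemma 3.2 (pulses).** *Assign to each key $p$ an index $i(p)\in\{1,\dots,m\}$ and a phase $d(p)\in\{8,\dots,k-1\}$. There is an extended network of size $O(\sqrt M+k+m)$ with a vector of $m$ signals that equals $\mathbf e_{i(p)}$ at the time with key $p$ and phase $d(p)$, and is zero at all other times.*

*Proof.* A dictionary returns $(i(p),d(p))$ at phase $3$, and we gate this pair. At phase $5$ compute the tests $[d(p)=e]$ for $8\le e<k$. At phase $6$ multiply them by a copy of $i(p)$. One chain delays the product with index $e$ by $e-7$ steps and adds the results. Its output is $i(p)$ at phase $d(p)-1$ and zero otherwise. Test this output for equality with $1,\dots,m$. □

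The second device reads selected units of a large array without spending a gate on each unit.

**Lemma 3.3 (masked sums).** *Let $z_1,\dots,z_n$ be linear units that occur in no cube sum. Let $\boldsymbol\mu(\tau)\in\{0,1\}^n$ be a fixed linear function of $m$ signals at time $\tau-1$. After adding $m$ units, each sum $\sum_{i\in C}\mu_i(\tau)z_i(\tau)$ can be approximated arbitrarily well on $\mathcal T$ by a signal, at the cost of one cube sum. All the original signals remain available and unchanged.*

*Proof.* Copy the $m$ signals, so that $\boldsymbol\mu(\tau)$ is also a signal at time $\tau$. Add $\gamma\mu_i$ to the net input of unit $i$, which then holds $\tilde z_i=z_i+\gamma\mu_i$. Use the signal $\tilde z_i-\gamma\mu_i$ wherever $z_i$ was used, so that nothing else changes. Since $\mu_i\in\{0,1\}$,

$$\frac1{3\gamma^2}\Big(\sum_{i\in C}\tilde z_i^3-\gamma^3\sum_{i\in C}\mu_i\Big)=\sum_{i\in C}\Big(\mu_iz_i+\frac{\mu_iz_i^2}{\gamma}+\frac{z_i^3}{3\gamma^2}\Big).$$

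Let $\gamma\to\infty$. □

We now give the construction. Out of every $k$ consecutive outputs, $u$ are computed in the state and the other $v=k-u$ are retrieved from the weights.

**Proposition 3.2.** *Let $k\ge32$ be a power of two, let $n\ge k$ be odd, and let $0\le u<k$ and $v=k-u$. Suppose that*

$$ut\le kn\qquad\text{and}\qquad vN/k\le n(n-k).\tag{3}$$

*Then*

$$\rho(N,r,t)\le n+O\big(k+n/k+\sqrt{N/k}+[u>0]\,kr\big).$$

*Proof.* **Step 1: blocks.** An output chain of length $2k$ computes the terms $i\le2k$ of $\mathcal F_{\mathbf w}$. The other terms vanish up to time $2k$, so we may assume that there is at least one key. At time $(j+1)k+c$, with $j\ge1$ and $1\le c\le k$, they sum to

$$G_j[c]=\sum_{2k<i\le t}\mathbf w_i^{\mathsf T}\mathbf x_{(j+1)k+c-i+1}.$$

Put $J=\lfloor t/k\rfloor$. Every item index in this sum lies in $((j-J)k,\,jk]$. In particular, $G_j$ is a function $G(p)$ of the key $p=\mathbf s[1,jk]$.

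Let $X_j\in\mathbb R^{kr}$ list the inner products of $\mathbf x_{(j-1)k+1},\dots,\mathbf x_{jk}$ with $r$ fixed vectors whose span contains all the $\mathbf w_i$. There are $u\times kr$ matrices $\mathbf K_i$, independent of $j$, such that

$$(G_j[1],\dots,G_j[u])^{\mathsf T}=\sum_{i=0}^{J-1}\mathbf K_iX_{j-i}.\tag{4}$$

By (3) we have $uJ\le n$. Stack $\mathbf K_0,\dots,\mathbf K_{J-1}$ and append zero rows to obtain a matrix $\mathbf K$ with $n$ rows.

**Step 2: memory in the state.** Take an array of $n$ linear units indexed by $\mathbb Z_n$. If $u>0$, let $\pi(i)=i-\kappa$, where $\kappa k\equiv u\pmod n$. Such a $\kappa$ exists because $\gcd(k,n)=1$, and $\pi$ has $\gcd(u,n)<k$ cycles. If $u=0$, let $\pi(i)=i-1$.

Define $\boldsymbol\Pi$ by $\boldsymbol\Pi\mathbf e_i=\mathbf e_{\pi(i)}$, and let $\mathbf E$ be the projection onto coordinates $0,\dots,u-1$. Consider the recurrence

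$$\mathbf z^\circ_\tau=\boldsymbol\Pi\mathbf z^\circ_{\tau-1}+[\tau\text{ has phase }2]\,\mathbf KX_{\lfloor\tau/k\rfloor}-[\tau\text{ has phase }4]\,\boldsymbol\Pi^2\mathbf E\mathbf z^\circ_{\tau-2}.\tag{5}$$

If $u=0$, the last two terms are absent. Otherwise they cost $O(kr)$ in size. Indeed, a shift register of $kr$ units holds $X_j$ at phase $0$, where we gate it, and we gate the first $u$ units of the array at phase $2$.

For $u>0$, the vectors $\mathbf a_j=\mathbf z^\circ_{jk+2}$ satisfy

$$\mathbf a_0=\mathbf 0,\qquad\mathbf a_j=\boldsymbol\Pi^k(\mathbf I-\mathbf E)\mathbf a_{j-1}+\mathbf KX_j .$$

The matrix $\boldsymbol\Pi^k(\mathbf I-\mathbf E)$ deletes the first $u$ coordinates and lowers the index of every other coordinate by $u$. By (4), the first $u$ coordinates of $\mathbf a_j$ are $G_j[1],\dots,G_j[u]$.

**Step 3: memory in the weights.** Let $S=\lceil M/n\rceil$. By (3), $Sv\le vM/n+v\le n$. Also $n^2\ge M$, so $S\le\sqrt M+1$. Hence the positions

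$$\iota(s,c)=(s-1)v+c-1\qquad(1\le s\le S,\ 1\le c\le v)$$

are distinct in $\mathbb Z_n$. Give the keys distinct addresses $(s(p),b(p))\in\{1,\dots,S\}\times\mathbb Z_n$. Define an $n\times n$ matrix by

$$\boldsymbol\Theta[\iota(s(p),c),\,b(p)]=G(p)[u+c]\qquad(1\le c\le v),$$

with all other entries zero.

**Step 4: selecting a column.** We want a marker at position $b(p)$ at phase $k/2$, but we cannot afford a control unit for each position. Instead we let $\boldsymbol\Pi$ carry the marker there.

Take every $(k/4)$th element of each cycle of $\pi$. This gives a set $Q$ with $|Q|\le4n/k+k$ that meets any $k/4$ consecutive iterates of any position. For a key $p$ with $b=b(p)$, choose

$$0\le d_1<k/4,\qquad2\le d_2\le k/4+1,\qquad\text{such that }\ \pi^{-d_1}(b),\ \pi^{d_2}(b)\in Q .$$

Let $\boldsymbol\xi_\tau=\mathbf e_{\pi^d(b)}$ at the time with key $p$ and phase $k/2+d$, for $-d_1\le d<d_2$. Let $\boldsymbol\xi_\tau=\mathbf 0$ at all other times. Then

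$$\boldsymbol\xi_\tau-\boldsymbol\Pi\boldsymbol\xi_{\tau-1}=\begin{cases}\ \ \,\mathbf e_{\pi^{-d_1}(b)}&\text{at phase }k/2-d_1,\\-\mathbf e_{\pi^{d_2}(b)}&\text{at phase }k/2+d_2,\\\ \ \,\mathbf 0&\text{otherwise.}\end{cases}$$

Two applications of Lemma 3.2 with $m=|Q|$ supply this vector one step in advance. The phases required lie in $[k/4,3k/4]$, so the lemma applies.

The array that we actually run is the following perturbation of (5), with a large parameter $\lambda$:

$$\begin{aligned}\mathbf z_\tau={}&(\boldsymbol\Pi+\lambda^{-2}\boldsymbol\Theta)\mathbf z_{\tau-1}+\lambda(\boldsymbol\xi_\tau-\boldsymbol\Pi\boldsymbol\xi_{\tau-1})\\&+[\tau\text{ has phase }2]\,\mathbf KX_{\lfloor\tau/k\rfloor}-[\tau\text{ has phase }4]\,\boldsymbol\Pi^2\mathbf E\mathbf z_{\tau-2}.\end{aligned}\tag{6}$$

The marker vanishes at phase $2$. Therefore $\boldsymbol\zeta_\tau=\mathbf z_\tau-\lambda\boldsymbol\xi_\tau$ satisfies (5) with the additional term

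$$\lambda^{-2}\boldsymbol\Theta\boldsymbol\zeta_{\tau-1}+\lambda^{-1}\boldsymbol\Theta\boldsymbol\xi_{\tau-1}.$$

By induction on $\tau$, $\boldsymbol\zeta_\tau\to\mathbf z^\circ_\tau$ on $\mathcal T$ as $\lambda\to\infty$. In particular, the $u$ values gated at phase $2$ tend to $G(p)[1],\dots,G(p)[u]$.

Now let $\tau$ have key $p$ and phase $k/2$. At time $\tau+1$ only the first term of (6) is present, so

$$\lambda(\mathbf z_{\tau+1}-\boldsymbol\Pi\mathbf z_\tau)=\boldsymbol\Theta\mathbf e_{b(p)}+\lambda^{-1}\boldsymbol\Theta\boldsymbol\zeta_\tau .$$

Taking the coordinate $i=\iota(s(p),c)$ gives

$$\lambda\big(\mathbf z_{\tau+1}[i]-\mathbf z_\tau[\pi^{-1}(i)]\big)\longrightarrow G(p)[u+c].\tag{7}$$

**Step 5: selecting the rows.** Put $I_s=\{\iota(s,c):c\le v\}$ and $C_c=\{\iota(s,c):s\le S\}$, so that $I_s\cap C_c=\{\iota(s,c)\}$. Define a mask $\boldsymbol\mu$ as the indicator of $\pi^{-1}(I_{s(p)})$ at phase $k/2$, the indicator of $I_{s(p)}$ at phase $k/2+1$, and zero otherwise. It is a linear function of $2S$ signals at the preceding time, namely a pulse $\mathbf e_{s(p)}$ at phase $k/2-1$ and a copy of that pulse.

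Apply Lemma 3.3 to the $2v$ sets $C_c$ and $\pi^{-1}(C_c)$. The masked sum over $C_c$ at phase $k/2+1$ is the first array entry in (7). The masked sum over $\pi^{-1}(C_c)$ at phase $k/2$ is the second. Copy the latter, form the left side of (7), and gate it at phase $k/2+1$.

**Step 6: output.** For each $c\le k$ we now have a signal that approximates $G_j[c]$ at one phase and is zero at all other times. That phase is $3$ if $c\le u$, and $k/2+2$ otherwise. Feed the signal into the output chain so that it arrives at time $(j+1)k+c$. The delay needed is $k+c-3$ or $k/2+c-2$ respectively, and both lie in $[1,2k]$.

Choose $\lambda$ large, and then the parameter $\gamma$ of Lemma 3.3 large. The error on $\mathcal T$ becomes arbitrarily small, while the size stays

$$n+O\big(k+\sqrt M+|Q|+S+[u>0]\,kr\big).$$

Lemma 2.1 completes the proof. □

The same two kinds of memory appear in the lower bound.

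**Proposition 3.3.** *Let $n=\rho(N,r,t)$ and $N'=rN/(r+1)$. For every integer $1\le m\le t$, with $q=\lfloor N'/m\rfloor$,*

$$(n+1)^2+qn\ge qm.\tag{8}$$

*Proof.* We may assume $q\ge1$. Let $a=r$ and $g=\lceil m/r\rceil$. Put $\mathbf w_{m-jg}=\mathbf e_{j+1}$ for all $j\ge0$ with $m-jg\ge1$, and let the other $\mathbf w_i$ be zero. These $j$ are less than $r$, so $\mathbf w$ has rank at most $r$ and timespan $m$.

Take $q$ sequences of length $m+g-1$ whose first $g$ items are arbitrary and whose other items are zero. Since $m+g-1<m(r+1)/r$, there are at most $N$ items in total.

For $g\le\tau\le m+g-1$, the first $g$ items are multiplied by the $\mathbf w_i$ with $\tau-g<i\le\tau$. Exactly one such $i$ is congruent to $m$ modulo $g$, and it lies in $[1,m]$. The target at time $\tau$ is therefore a single coordinate of a single item, and different times use different coordinates or items. As the items vary, these $qm$ targets range over all of $\mathbb R^{qm}$.

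The input is zero after time $g$. So the corresponding outputs of an RNN are determined by $\mathbf B,\mathbf b,\mathbf c,c_0$ and the $q$ states $\mathbf y_g$, which make up $(n+1)^2+qn$ numbers. The map from these numbers to the outputs does not depend on the items. By the definition of $\rho$, its image is dense in $\mathbb R^{qm}$. Now apply (D). □

We can now state the main result.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $1\le r\le t\le N$,*

$$\rho(N,r,t)\le\min\Big\{t,\ \ \sqrt N+CN^{1/3},\ \ \nu(N,t)+C(rN)^{1/3}\Big\}$$

*and*

$$\rho(N,r,t)\ge\big(1-5N^{-1/4}\big)\,\nu\Big(\frac{rN}{r+1},\,t\Big)-1 .$$

*In particular, $\rho(N,r,t)=\Theta(\min\{t,\sqrt N\})$ uniformly in $r$.*

*Proof.* The first upper bound follows from the chain and Lemma 2.1. For the second, use Proposition 3.2 with $u=0$, $k=\Theta(N^{1/3})$, and $n$ the least odd integer with $n\ge\sqrt N+k$.

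The third follows from the second if $r^2>N$. Otherwise take $k=\Theta((N/r^2)^{1/3})$, and let $n$ be the least odd integer with $n\ge\nu+k+\sqrt{N/k}$. If $n\ge t$, use the chain. If $n<t$, put $u=\lfloor kn/t\rfloor<k$. Then $ut\le kn$ and

$$\frac{vN}k\le N\Big(1-\frac nt\Big)+\frac Nk\le\nu^2+\frac Nk\le(n-k)^2,$$

so (3) holds. In either case the size is $\nu+O(kr+\sqrt{N/k})=\nu+O((rN)^{1/3})$.

For the lower bound, write $\nu'=\nu(N',t)$ and $x=\rho+1$. We may assume $x\le\nu'$. Take $m=\min\{t,\lceil N^{3/4}\rceil\}$, so that $\rho\le\min\{t,\sqrt N\}\le m$. By (8),

$$x^2\ge(N'/m-1)(m-\rho)\ge N'(1-\rho/m)-m .$$

Since $x\le\nu'$ and $1/\nu'=\nu'/N'+1/t$, it follows that

$$\frac x{\nu'}\ge\frac{x^2}{N'}+\frac xt\ge1-\frac m{N'}-\rho\Big(\frac1m-\frac1t\Big).$$

Here $m/N'\le4N^{-1/4}$. The last term is zero if $m=t$, and at most $N^{-1/4}$ otherwise. This proves the lower bound. The final assertion follows from $N'\ge N/2$ and $\rho\ge1$. □

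**Corollary 3.1.** *As $t\to\infty$, uniformly in $r$ and $N$,*

$$(1-o(1))\sqrt{\frac r{r+1}}\ \le\ \frac{\rho(N,r,t)}{\nu(N,t)}\ \le\ 1+O\big((r/\nu)^{1/4}\big).$$

*Thus $\rho\sim\nu$ whenever $r\to\infty$ and $r=o(\nu)$. Moreover, $\rho\sim t$ if $t=o(\sqrt N)$, whatever the rank, and $\rho\sim\sqrt N$ if $\sqrt N=o(t)$ and $r\to\infty$.*

*Proof.* The number $x=\nu\sqrt{r/(r+1)}$ satisfies $x/t+x^2/N'\le1$. Hence $x\le\nu(N',t)$, which gives the lower estimate.

For the upper estimate put $\omega=(r/\nu)^{1/4}$ and $\delta=\nu^2/N$. As $\rho=O(\nu)$, we may assume $\omega<1$. If $\delta\le\omega/2$, then $\rho\le t=\nu/(1-\delta)\le(1+\omega)\nu$. Otherwise $(rN)^{1/3}=\nu(\omega^4/\delta)^{1/3}\le2^{1/3}\omega\nu$, and the third upper bound applies.

In the last two cases of the statement, $\nu(N',t)\sim t$ and $\nu(N',t)\sim\sqrt N$ respectively. These match the first two upper bounds. □

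By Lemma 2.1, the lower bounds also hold for layers that mix linear and sigmoidal units. The exact construction of Proposition 3.1 therefore has optimal order.

### 3.2 Nonlinear Functions

For networks of the form (2), the construction of [Sperduti, 2015] uses $H$ sigmoidal units and a linear memory whose dimension can be of order $N$. Applying Theorem 3.1 to each hidden unit gives $O(H\sqrt N)$ units. In fact the two costs only add.

**Theorem 3.2.** *Every network (2) is implementable over every $\mathcal T$ with $O(H+\sqrt N)$ units. For $1\le H\le N$, this order is optimal in the worst case.*

*Proof.* The *continuations* of a prefix $p$ of length $\tau$ are the prefixes of length $\tau+8$ that extend it. Let $m_p$ be their number, so that $\sum_pm_p\le N$. Call $p$ *heavy* if $m_p>H$, and *light* if $1\le m_p\le H$.

Every value looked up for $p$ below is ready by time $\tau+5$. We delay it, and multiply it by a delayed copy of the constant signal, so that it is available at time $\tau+7$ and the signal carrying it vanishes at times up to $7$.

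*Heavy prefixes.* There are at most $N/H$ of these. For each, store the $H$ numbers

$$\sum_{i>8}(\mathbf w^h_i)^{\mathsf T}\mathbf x_{\tau+9-i}\qquad(1\le h\le H)$$

in a dictionary of size $O(\sqrt N+H)$. For each $h$, a chain of length $8$ computes the terms $i\le8$ of $\mathcal F_{\mathbf w^h}$. Its first unit also receives $b_h$ and the $h$th looked-up value, and has activation $\sigma$.

Combining these units as in (2) gives a function $\widehat{\mathcal F}$ of the prefix. It equals $\mathcal F$ on prefixes of length at most $8$ and on continuations of heavy prefixes. It remains to add $\mathcal F-\widehat{\mathcal F}$ on continuations of light prefixes.

*Light prefixes.* Let $W=H+\lceil\sqrt N\rceil$, and let $\eta(p')$ be the code of a prefix $p'$ from Lemma 3.1. The functions $\theta\mapsto\sigma'(\eta(p')+\theta)$ have pairwise disjoint, nonempty sets of complex poles, so they are linearly independent. Every minor of the matrix

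$$\big(\sigma'(\eta(p')+\theta_j)\big)_{p',\ 1\le j\le2W}$$

is therefore a nonzero real analytic function of $(\theta_1,\dots,\theta_{2W})$. Fix the $\theta_j$ so that no minor vanishes.

Take a table with $2W$ columns. Greedily assign to each light $p$ its own run of $m_p$ consecutive cells within one row, and let $J_p$ be the corresponding interval of columns. Every row but the last is at least half full, so there are at most $\sqrt N+1$ rows. Fill the cells of $p$ with the solution of the nonsingular system

$$\sum_{j\in J_p}\gamma_{p,j}\,\sigma'(\eta(p')+\theta_j)=\mathcal F(p')-\widehat{\mathcal F}(p')\qquad(p'\text{ a continuation of }p).$$

A dictionary over all prefixes, of size $O(\sqrt N)$, returns the row of $p$ and the endpoints of $J_p$. It returns an empty interval if $p$ is not light. One more step gives the indicator of the row and the signals $[j\in J_p]$. The entries of the row are linear in that indicator. So $2W$ products give signals $\gamma_j$ equal to $\gamma_{p,j}$ for $j\in J_p$, and to zero otherwise.

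The current code is an affine function of the current item and the previous code. At any time $\tau'$ we can therefore use $4W$ sigmoidal units to form

$$\sum_{j=1}^{2W}\beta\big(\sigma(\eta_{\tau'}+\theta_j+\gamma_j/\beta)-\sigma(\eta_{\tau'}+\theta_j)\big).$$

As $\beta\to\infty$, this tends to $\sum_j\gamma_j\sigma'(\eta_{\tau'}+\theta_j)$, which is the required correction. The total size is $O(H+\sqrt N)$, and Lemma 2.1 applies.

*Optimality.* Apply the proof of Proposition 3.3 to $\sigma\circ\mathcal F_{\mathbf w}$, with $r=1$ and $t=N$. The targets now fill $(-1,1)^{qm}$, so (8) still holds. Hence $\Omega(\sqrt N)$ units are needed even for $H=1$.

Next take $H$ distinct scalar sequences of length one. By the same argument with poles, networks (2) take all possible values on them. The outputs of an RNN with $n$ units on these sequences depend on only $3n+1$ weights, so (D) gives $3n+1\ge H$. □

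## 4 Numerical Assessment

We report no experiments and only evaluate the bounds. The table gives their leading terms for $r=N^{1/4}$. By Corollary 3.1, the last column is asymptotically exact.

| Timespan $t$ | Bound (1) | Optimal linear system | Optimal RNN |
|---|---|---|---|
| $N^{1/3}$ | $N^{7/12}$ | $N^{1/3}$ | $N^{1/3}$ |
| $N^{1/2}$ | $N^{3/4}$ | $N^{1/2}$ | $\frac{\sqrt5-1}{2}N^{1/2}$ |
| $N^{3/4}$ | $N$ | $N^{3/4}$ | $N^{1/2}$ |

The middle row shows the effect of sharing units. The chain and the construction with $u=0$ each use about $\sqrt N$ units, while the shared array uses about $0.618\sqrt N$.

The dataset in [Sperduti, 2015] has $N=7207$, $r\le12$ and $t=159$. For one linear function with these parameters, (1) gives $1842$ and the chain gives $159$. Here $\nu\approx65.2$, and (8) with $m=159$ and $q=41$ gives $\rho\ge63$. At this size the control units of Proposition 3.2 outweigh its savings, so its advantage over the chain is asymptotic.

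## 5 Conclusions

In the worst case, reproducing a linear feedforward network on a finite set of sequences takes $\Theta(\min\{t,\sqrt N\})$ recurrent units. For $1\ll r\ll\nu$, the leading term is the root of $\nu/t+\nu^2/N=1$, so the capacities of the state and of the weights add.

These results concern representation over $\mathcal T$. Our weights grow without bound as the tolerance tends to zero, and we make no claim about training or about sequences outside $\mathcal T$.

Two constant-factor gaps remain. For fixed rank, the bounds differ asymptotically by a factor of at most $\sqrt{1+1/r}$. When $r$ and $t$ are both of order $\sqrt N$, they differ by a factor of at most $(1+\sqrt5)/2$. It would also be useful to know how much of the saving survives when the weights are bounded.
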